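# A SHORT PROOF OF SENGUPTA'S THEOREM ON SHRINKAGE TOWARDS AN ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Let $X\sim N_p(\theta,\sigma^2I)$ with $p\ge3$. Sengupta (1991) studied the estimators*

$$d_*=X-\frac{\hat\sigma^2\,r(\tfrac12\|X-\hat\theta_0\|^2)}{\|X-\hat\theta_0\|^2}\,(X-\hat\theta_0),$$

*where $\hat\theta_0$ is a continuously differentiable function of $X$ and $\hat\sigma^2$ is an independent variance estimator satisfying a moment condition. His main theorem states that $d_*$ is minimax when the Jacobian of $X-\hat\theta_0$ is semidefinite and satisfies a trace condition, and $r$ is suitably monotone and bounded. We give a short proof from the product rule, the divergence theorem on a ball and Fatou's lemma. A change of sign reduces the four cases of the theorem to one, and no singular or nonsmooth vector field is integrated by parts. The proof does not need the original assumptions that $r$ is almost differentiable and that $E\|X-\hat\theta_0\|^{-2}$ is finite.*

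AMS subject classifications: 62 C 20, 62 F 10

Key words: minimaxity, shrinkage estimators, random pivot, divergence theorem, Fatou's lemma

## 1. Introduction

Since Stein (1956) it has been known that the usual estimator of a normal mean can be improved in three or more dimensions. Let

$$X\sim N_p(\theta,\sigma^2I),\qquad p\ge3, \tag{1.1}$$

with $\sigma^2$ known or unknown, and let an estimator $d$ of $\theta$ have risk

$$R(\theta,d)=\sigma^{-2}E\|d-\theta\|^2 . \tag{1.2}$$

The estimator $X$ is minimax with constant risk $p$. Hence $d$ is minimax as soon as its risk never exceeds $p$.

The estimators of James and Stein (1961) and Baranchik (1970) achieve this by shrinking $X$ towards a fixed point. Sengupta (1991, Theorem 2.1) replaced that point by a smooth, possibly nonlinear, estimator $\hat\theta_0(X)$. His condition compares the trace of a matrix with twice an extreme eigenvalue, as does the condition of Bock (1975) for a general covariance matrix.

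His proof, the only one we know, applies the identity of Stein (1981) directly to the shrinkage term and evaluates the risk coordinate by coordinate. That identity requires an almost differentiable field with integrable derivatives. These requirements take work here: the field may be singular wherever $\hat\theta_0(x)=x$, the function $r$ is only absolutely continuous, and no growth bound on the Jacobian is assumed. The published proof does not verify them in full. Hansen (2017, Proposition 1) gives a criterion for fields that are continuously differentiable off a closed set of $(p-1)$-dimensional Hausdorff measure zero. Using it would require a study of the singular set, and it does not apply directly to a general absolutely continuous $r$.

Our proof avoids this work. The theorem needs only an upper bound on the expectation of a nonnegative quantity, and such a bound survives pointwise limits. So we may suppose that $r$ is continuously differentiable and vanishes near $0$, which makes the shrinkage term bounded and continuously differentiable. We bound its divergence, in one line, *before* integrating, so no derivative has to be shown integrable. Weak differentiability, the inverse moment assumption with its Cauchy–Schwarz estimate, and the coordinate sums all drop out. A change of sign removes the case analysis.

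The underlying mechanism is still Stein's integration by parts, and the equality in (A.2) below is Sengupta's divergence formula written without coordinates. The divergence theorem on balls centred at $\theta$ is a standard tool in this subject; see Brandwein and Strawderman (2012, Lemma 3.2). Hansen (2017) observed that a sign condition on the divergence can replace integrability of the derivatives. Smoothing followed by Fatou's lemma is a familiar device in analysis. What we add is the arrangement of these ideas into a complete elementary proof.

Section 2 states the theorem, and Section 2.1 gives two examples. Section 3 treats Bayes pivots. The proof is in the appendix and uses no result from the papers cited.

## 2. Shrinking towards a smooth estimator

Let $\hat\sigma^2>0$ be independent of $X$, with $E\hat\sigma^4<\infty$ and

$$\rho:=\inf\frac{\sigma^2E\hat\sigma^2}{E\hat\sigma^4}>0, \tag{2.1}$$

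where the infimum is over the parameter space. If $\sigma^2$ is known, the choice $\hat\sigma^2=\sigma^2$ gives $\rho=1$.

Let $\hat\theta_0:\mathbb R^p\to\mathbb R^p$ be continuously differentiable, and let $J_0(x)$ be the symmetric part of its Jacobian. Put

$$g(x)=x-\hat\theta_0(x),\qquad T=\|g\|^2 .$$

For $r:[0,\infty)\to\mathbb R$ define

$$d_*=X-\hat\sigma^2\,\frac{r(T/2)}{T}\,g, \tag{2.2}$$

with $g$ and $T$ evaluated at $X$. Quotients by $T$ are taken to be $0$ where $T=0$.

**Theorem 2.1.** *Assume (1.1) and (2.1), let $\hat\theta_0$ be continuously differentiable, and let $\epsilon>0$. Suppose that either*

*(i) $I-J_0(x)$ is nonnegative definite for all $x$ and $r$ is nondecreasing, or*

*(ii) $I-J_0(x)$ is nonpositive definite for all $x$ and $r$ is nonincreasing.*

*Suppose also that either*

*(a) $p\ge2+\operatorname{tr}J_0(x)-2\lambda_{\min}(J_0(x))+\epsilon$ for all $x$, and $0\le r\le2\epsilon\rho$, or*

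*(b) $\operatorname{tr}J_0(x)\ge p-2+2\lambda_{\max}(J_0(x))+\epsilon$ for all $x$, and $-2\epsilon\rho\le r\le0$.*

*Then, at every parameter value,*

$$R(\theta,d_*)+\frac{E\hat\sigma^4}{\sigma^2}\;E\,\frac{|r(T/2)|\,\bigl(2\epsilon\rho-|r(T/2)|\bigr)}{T}\;\le\;p . \tag{2.3}$$

*In particular $d_*$ is minimax. If moreover $|r|<2\epsilon\rho$ everywhere and $r\not\equiv0$, then $R(\theta,d_*)<p$ at every parameter value.*

**Remark 1.** This contains Theorem 2.1 of Sengupta (1991) in all four of its cases. There the trace inequalities and the bound on $|r|$ are strict, and $r$ is an indefinite integral of a function of one sign, hence monotone. His hypotheses allow $r\equiv0$, which gives $d_*=X$. The last sentence of the theorem shows that this is the only exception to strict improvement under those hypotheses.

**Remark 2.** His assumption $E\,T^{-1}<\infty$ follows from the others. Taking $\sigma^2$ known, $\hat\sigma^2=\sigma^2$ and $r\equiv\pm\epsilon$ in (2.3) gives

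$$E[T^{-1};\,T>0]\le p/(\epsilon^2\sigma^2).$$

Also $P(T=0)=0$. Indeed, the proof shows that $|\operatorname{div}g|\ge\epsilon$, so at each point some component of $g$ has nonzero gradient. Thus $\{g=0\}$ lies locally in a $C^1$ hypersurface.

### 2.1. Two examples

**Example 1.** Let $\hat\theta_0=PX$, where $P$ is an orthogonal projection of rank $k\le p-3$. Then $J_0=P$, and (i) and (a) hold with $\epsilon=p-k-2$ for any nondecreasing $r$ with $0\le r\le2\epsilon\rho$. For $k=0$ and $\hat\sigma^2=\sigma^2$ this is the known variance form of Baranchik's condition.

**Example 2.** Let $\hat\theta_{0i}=f(X_i)$, where $f$ is continuously differentiable and $0\le f'\le\gamma<(p-2)/(p-1)$. Then $J_0$ is diagonal with entries in $[0,\gamma]$, so

$$\operatorname{tr}J_0-2\lambda_{\min}(J_0)\le(p-1)\gamma .$$

Hence $d_*$ is minimax for any nondecreasing $r$, continuous or not, with $0\le r\le2\rho\,[p-2-(p-1)\gamma]$.

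## 3. Shrinking towards a posterior mean

Here $\hat\sigma^2=\sigma^2=1$. Let $\pi$ be a prior, possibly improper, such that

$$m(x)=\log\int e^{-\|x-\theta\|^2/2}\,\pi(d\theta)$$

is finite for all $x$. Then $m$ is smooth, and the posterior mean is $\hat\theta_\pi=X+\nabla m(X)$. Write $H$ for the Hessian of $m$. The following is the counterpart of Theorem 3.1(i) and (ii) of Sengupta (1991).

**Corollary 3.1.** *Let $p\ge3$ and $\epsilon>0$. The estimator (2.2) with $\hat\theta_0=\hat\theta_\pi$ is minimax in each of the following cases.*

1. *$m$ is concave, $\operatorname{tr}H\le2\lambda_{\min}(H)-\epsilon$ everywhere, and $r$ is nondecreasing with $0\le r\le2\epsilon$.*
2. *$m$ is convex, $\operatorname{tr}H\ge2\lambda_{\max}(H)+\epsilon$ everywhere, and $r$ is nonincreasing with $-2\epsilon\le r\le0$.*

*Proof.* We have $J_0=I+H$ and $\rho=1$. The first case is (i) with (a), and the second is (ii) with (b). ∎

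## APPENDIX

**Proof of Theorem 2.1.** Let $B=I-J_0$ and $b=\lambda_{\max}(B)$. The matrix condition in (a) reads $\operatorname{tr}B-2b\ge\epsilon$, and the one in (b) is the same condition for $-B$. Replacing $(g,r)$ by $(-g,-r)$ leaves $d_*$ and (2.3) unchanged, while it exchanges (a) with (b) and (i) with (ii). So we may assume (a). Then $(p-2)b\ge\epsilon$, so $b>0$ and (i) must hold. Since $\operatorname{div}g=\operatorname{tr}B$ and $g\cdot\nabla T=2\,g\cdot Bg\in[0,2bT]$, we have

$$0\le g\cdot\nabla T\le(\operatorname{div}g-\epsilon)\,T. \tag{A.1}$$

In the formulas below, $r$ and $r'$ are evaluated at $T/2$.

*Smooth $r$.* Suppose first that $r$ is $C^1$ and vanishes near $0$, and put $w=r/T$. Then $w$ and $wg$ are bounded and $C^1$, and they vanish near $\{T=0\}$. By the product rule and (A.1),

$$\operatorname{div}(wg)=w\Bigl(\operatorname{div}g-\frac{g\cdot\nabla T}{T}\Bigr)+\frac{r'}{2T}\,g\cdot\nabla T\;\ge\;\epsilon w. \tag{A.2}$$

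If $\varphi$ is the density of $X$, it follows that

$$\operatorname{div}(\varphi wg)\ge\bigl[\epsilon w-\sigma^{-2}(x-\theta)\cdot wg\bigr]\varphi .$$

Integrate over the ball $\|x-\theta\|\le s$. By the divergence theorem the left side gives $O(s^{p-1}e^{-s^2/(2\sigma^2)})$, and the right side is integrable on $\mathbb R^p$. Letting $s\to\infty$ yields

$$E[(X-\theta)\cdot wg]\ge\epsilon\sigma^2Ew. \tag{A.3}$$

Put $\kappa=E\hat\sigma^4/\sigma^2$, so that $E\hat\sigma^2\ge\rho\kappa$ by (2.1). Expanding the loss, and using independence, $\|wg\|^2=rw$ and (A.3), we get

$$R(\theta,d_*)=p-\frac{2E\hat\sigma^2}{\sigma^2}\,E[(X-\theta)\cdot wg]+\kappa E[rw]\;\le\;p-\kappa E[(2\epsilon\rho-r)w].$$

This is (2.3), which we rewrite as

$$E\Bigl[\frac{\|d_*-\theta\|^2}{\sigma^2}+\kappa\,\frac{r\,(2\epsilon\rho-r)}{T}\Bigr]\le p. \tag{A.4}$$

*General $r$.* List a countable dense subset of $(0,\infty)$ that includes the jumps of $r$ in that interval. Let $r_n:[0,\infty)\to[0,2\epsilon\rho]$ be a nondecreasing $C^1$ function that vanishes near $0$ and agrees with $r$ at the first $n$ listed points. (Join the successive values by monotone arcs with horizontal end tangents.) Then $r_n\to r$ at the listed points and, by monotonicity, at every continuity point of $r$ in $(0,\infty)$. So $r_n\to r$ throughout $(0,\infty)$. The integrands in (A.4) for $r_n$ are nonnegative and converge pointwise to the integrand for $r$. Fatou's lemma gives (A.4) for $r$.

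*Strictness.* Since $\operatorname{div}g\ge\epsilon+2b\ge\epsilon$, the divergence theorem gives $\max_{\|x\|=s}\|g(x)\|\ge\epsilon s/p$. Thus $T$ is unbounded. If $r\not\equiv0$, then $r(t)>0$ for all large $t$, so $r(T/2)/T>0$ on a nonempty open set, which has positive probability. If also $r<2\epsilon\rho$, the second term in (2.3) is positive, and $R(\theta,d_*)<p$. ∎
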